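# Bivariate interpolation at few points of high multiplicity in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interpolation step of Guruswami–Sudan and Kötter–Vardy decoding. Given $n$ points of the plane, with multiplicities that impose $\sigma$ linear equations, it asks for a nonzero polynomial of least $(1,w)$-weighted degree satisfying these equations. Minimal interpolation bases solve this in $\tilde O(m^{\omega-1}\sigma)$ field operations, where $m\approx\sqrt{2\sigma/w}$ and $\omega$ is the exponent of matrix multiplication. For fixed $n$ and $w$, this bound is at least $\sigma^{3/2}$, whatever the value of $\omega$.

For $1\le w\le n$, we give a Monte Carlo algorithm that uses $n\sqrt{n/w}\;\sigma^{1+o(1)}$ operations. It works over any field, for arbitrary distinct points and arbitrary multiplicities, and it does not use fast matrix multiplication. Its cost is almost linear in the number of equations when $n=\sigma^{o(1)}$. It improves on earlier bounds only when the multiplicities are large relative to $n$. The main ingredient is a structure theorem: interpolants of nearly minimal degree are generated by $2t-1$ products of three interpolants whose multiplicities are about $t$ times smaller.

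## 1. Introduction

### 1.1. Context

List-decoding [GS99] and soft-decoding [KV03] of Reed–Solomon codes start by finding a polynomial $Q(X,Y)$ of small weighted degree with prescribed multiplicities at given points. Both decoders reach their best performance as the multiplicities grow. The same computation is used to study linear systems of plane curves with assigned singularities.

Jeannerod, Neiger, Schost and Villard [JNSV17] treat this question as a search for relations between $m$ vectors in a $\mathbb K[X]$-module of dimension $\sigma$. Here $\sigma$ counts the equations and $m$ bounds the $Y$-degree. They compute a minimal basis of all relations deterministically, in $\tilde O(m^{\omega-1}\sigma)$ operations for the shifts used in decoding. The notation $\tilde O$ omits logarithmic factors.

Such a basis may have about $m\sigma$ coefficients, whereas the polynomial $Q$ has $O(\sigma)$. For fixed points and growing multiplicities, $m$ grows like $\sqrt\sigma$. Thus no progress on matrix multiplication can bring this approach close to linear time. We reach almost linear time in this regime by using a structure that the module framework ignores: interpolants can be multiplied together.

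### 1.2. Interpolants of minimal degree

Fix a field $\mathbb K$, pairwise distinct points $(x_i,y_i)\in\mathbb K^2$ for $1\le i\le n$, and an integer $w$ with $1\le w\le n$. The *degree* $\operatorname{wdeg}Q$ gives weight $1$ to $X$ and weight $w$ to $Y$. We write $\operatorname{mult}_iQ$ for the lowest total degree of a term of $Q(X+x_i,Y+y_i)$. For $\mathbf b\in\mathbb N^n$, set

$$V(d,\mathbf b)=\{Q\in\mathbb K[X,Y] : \operatorname{wdeg}Q\le d,\ \operatorname{mult}_iQ\ge b_i\text{ for all }i\},$$

$$\alpha(\mathbf b)=\min\{d: V(d,\mathbf b)\ne0\},\qquad \sigma(\mathbf b)=\sum_i\binom{b_i+1}2 .$$

> **Problem 1 (Minimal interpolant).**
>
> *Input:* the points, the weight $w$, and multiplicities $b_1,\dots,b_n\ge1$.
>
> *Output:* $\alpha=\alpha(\mathbf b)$, a nonzero $Q\in V(\alpha,\mathbf b)$, and $\dim V(\alpha,\mathbf b)$.

There are at least $(d+1)^2/(2w)$ monomials of degree at most $d$. Hence

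$$\alpha(\mathbf b)\le\sqrt{2w\,\sigma(\mathbf b)}.\tag{1}$$

Let $\kappa=\lceil\sqrt{2nw}\,\rceil$. By (1), some polynomial $G\ne0$ of degree at most $\kappa$ vanishes at all the points. Since $w\le n$, we have $\kappa\ge w+1$ and $\kappa^2/w\le8n$.

### 1.3. Main results

We count operations in $\mathbb K$, and write $\sigma=\sigma(\mathbf b)$. The algorithm draws random elements from a set of size $\sigma^{O(1)}$, taken in an extension field if $\mathbb K$ is too small.

**Theorem 1.1.** *Over any field, for $1\le w\le n$, there is a randomized algorithm that solves Problem 1 with probability at least $3/4$ using*

$$n\sqrt{n/w}\;\cdot\;\sigma\cdot2^{O(\sqrt{\log\sigma})}$$

*operations. Any polynomial that it returns is nonzero and has the required multiplicities.*

The cost is $n\,\sigma^{1+o(1)}$ when $w=\Theta(n)$, which is the case of codes of constant rate. It is $\sigma^{1+o(1)}$ for every $w\le n$ when $n=\sigma^{o(1)}$. No genericity is required of the points. This matters for decoding, where many of them lie on curves $Y=f(X)$ of small degree.

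The theorem has limits. It deals with two variables, it returns one polynomial rather than a basis, and it takes no separate bound on the $Y$-degree. For bounded multiplicities and many points, the algorithm of [JNSV17] remains faster.

The algorithm rests on our second result. Given an integer $t\ge2$, define $\mathbf b'$ by

$$b_i'=\max(0,\lceil b_i/t\rceil-2),\qquad\text{so that}\quad b_i-2t\le tb_i'\le b_i.\tag2$$

For polynomials $A,B,C$, let $\mathcal P(A,B,C)$ be the list of the $2t-1$ products

$$A^{t-1},\qquad A^{t-1-i}B^i,\qquad A^{t-1-i}C^i\qquad(1\le i\le t-1).$$

**Theorem 1.2.** *Let $\mathbf b\in\mathbb N^n$, $\alpha=\alpha(\mathbf b)$ and $\alpha'=\alpha(\mathbf b')$. Then*

$$t\alpha'\le\alpha\le t\alpha'+2t\kappa.\tag3$$

*Moreover, let $h\ge3\kappa$ be an integer. There is a nonzero polynomial $\Delta$ on $V(\alpha'+2h,\mathbf b')^3$, with coefficients in $\overline{\mathbb K}$ and degree at most $t^3(\alpha'+12h)^2$, such that $\Delta(A,B,C)\neq0$ implies*

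$$V(\alpha+th,\mathbf b)\ \subseteq\sum_{P\in\mathcal P(A,B,C)}P\cdot V(\alpha'+10th,\mathbf b').\tag4$$

### 1.4. Overview of the algorithm

Suppose for the moment that $n$ is fixed and that all multiplicities equal $b$, so $\sigma=\Theta(b^2)$. We apply (4) repeatedly, with $t$ about $2^{\sqrt{\log\sigma}}$. Each application divides the multiplicities by $t$ and multiplies the number of products by less than $2t$. In the end, every interpolant of nearly minimal degree is a linear combination of $b^{1+o(1)}$ known products.

These products nearly satisfy the constraints. At each point, and at infinity, only $b^{o(1)}$ homogeneous components remain to be cancelled. This leaves a linear system of size $b^{1+o(1)}$ instead of $b^2$. Its matrix can be applied to a vector in almost linear time by multiplying truncated expansions. Wiedemann's algorithm then solves it in $b^{2+o(1)}$ operations.

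It is essential that (4) involves only $O(t)$ products. Using all monomials of degree $t-1$ in $A,B,C$ would bring the number of unknowns back to about $b^2$.

Section 3 gives the algorithm. Sections 4 and 5 prove Theorem 1.2, and Sections 6 and 7 supply the subroutines.

## 2. Applications and comparisons with previous work

### 2.1. General case

By (1), a solution of Problem 1 has $Y$-degree less than $m=\lfloor\sqrt{2\sigma/w}\rfloor+1$. It can therefore be read from a minimal interpolation basis for the shift $(0,w,\dots,(m-1)w)$, at cost $\tilde O(m^{\omega-1}\sigma)$ [JNSV17]. For pairwise distinct $x_i$, structured linear algebra had already given this bound for one solution of prescribed degree, with randomization [CJNSV15]. We know of no better published bound.

Theorem 1.1 replaces the factor $m^{\omega-1}$ by $n\sqrt{n/w}\,\sigma^{o(1)}$. For fixed $n$, the exponent of $\sigma$ drops from $(\omega+1)/2$ to $1+o(1)$. Black-box methods applied to the full system take at least quadratic time; see [Moh26] for a recent near-quadratic algorithm for multivariate interpolation.

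The closest precedent for our strategy is Trifonov's binary interpolation [Tri10]. He doubles the multiplicity by multiplying random elements of Gröbner bases and then reducing. He also observes heuristically that the products miss the desired module by a codimension linear in the multiplicity. That method keeps whole bases, and its estimated cost is cubic in the multiplicity. We keep three polynomials per level, and prove for every configuration of points that they suffice.

### 2.2. List-decoding of Reed–Solomon codes

Take a code of length $n$ and dimension $w+1=\Theta(n)$, with all multiplicities equal to $b$. The cost of interpolation goes from $\tilde O(nb^{\omega+1})$ to $n^2b^2(nb)^{o(1)}$. This is a gain once $b^{\omega-1}$ exceeds $n$ by a polynomial factor, as happens close to the Johnson radius.

Indeed, by (1), decoding from $a>\sqrt{wn}$ agreements is possible as soon as $b>wn/(a^2-wn)$. This gives the following costs for the interpolation step.

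| Agreements | Multiplicity | [JNSV17] | Theorem 1.1 |
|---|---|---|---|
| $a\ge\sqrt{wn}+1$ | $O(n)$ | $\tilde O(n^{\omega+2})$ | $n^{4+o(1)}$ |
| $a>\sqrt{wn}$ | $O(n^2)$ | $\tilde O(n^{2\omega+3})$ | $n^{6+o(1)}$ |

The decoder only needs the degree bound (1), which can be checked on the output. In this application our algorithm is thus of Las Vegas type. Recent decoders that go beyond the Johnson radius, such as [BCPZZ26], solve a different multivariate problem which we do not address.

### 2.3. Soft-decoding of Reed–Solomon codes

In [KV03] the multiplicities vary from point to point, several points may share an abscissa, and $\sigma$ is called the cost. The asymptotic performance of the decoder is obtained by letting $\sigma$ grow for a fixed code.

The number of points is then bounded by the code length times the alphabet size. Provided that at least $w$ points have positive multiplicity, Theorem 1.1 performs soft interpolation in $\sigma^{1+o(1)}$ operations. The bound of [JNSV17] in this regime is $\tilde O(\sigma^{(\omega+1)/2})$.

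### 2.4. Linear systems of plane curves

Let $w=1$. The data have the *expected Hilbert function* if

$$\dim V(d,\mathbf b)=\max\Big(0,\tbinom{d+2}2-\sigma\Big)\quad\text{for all }d\ge0.$$

Equations that are independent in degree $\alpha$ stay independent in higher degrees. So this property is equivalent to $\dim V(\alpha,\mathbf b)=\binom{\alpha+2}2-\sigma$. Theorem 1.1 gives a Monte Carlo test for it in $n^{3/2}\sigma^{1+o(1)}$ operations.

## 3. A recursive algorithm

In this section we prove Theorem 1.1, taking Theorem 1.2 and two subroutines for granted. We may assume $\sigma\ge2$. The symbol $\Lambda$ stands for any quantity in $2^{O(\sqrt{\log\sigma})}$, possibly different at each occurrence. In particular it absorbs logarithmic factors.

### 3.1. Levels and product maps

Set

$$\lambda=\Big(\frac1n\sum_i b_i^2\Big)^{1/2},\qquad t=2^{\lceil\sqrt{\log_2\sigma}\,\rceil},\qquad h_j=3\kappa\cdot10^j .$$

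Then $\lambda\ge1$ and $\sigma\le n\lambda^2\le2\sigma$. Let $J\ge 0$ be the least integer with $t^J\ge\lambda$. We have $t^J\le t\lambda$ and $J=O(\sqrt{\log\sigma})$, so $t$ and $10^J$ are at most $\Lambda$.

Define $\mathbf b^{(0)}=\mathbf b$ and $\mathbf b^{(j+1)}=(\mathbf b^{(j)})'$. Write $\alpha_j=\alpha(\mathbf b^{(j)})$ and $V_j(d)=V(d,\mathbf b^{(j)})$. From (1) and (2),

$$\|\mathbf b^{(j)}\|_2\le\sqrt n\,\lambda/t^j,\qquad\alpha_j\le\kappa\lambda/t^j.\tag5$$

In particular $\alpha_J\le\kappa$.

**Definition 3.1 (Product map).** A *product map of level $j$* is a linear map $\Phi_j:\mathbb K^{N_j}\to\mathbb K[X,Y]$ of the following form.

- For $j=J$, it is the parametrization by their coefficients of all polynomials of degree at most $e_J=\kappa+th_J$.
- For $j<J$, it is built from a product map $\Phi_{j+1}$ and a triple $A,B,C\in V_{j+1}(\alpha_{j+1}+2h_j)$. We set $N_j=(2t-1)N_{j+1}$ and
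$$\Phi_j\big((\mathbf c_P)_P\big)=\sum_{P\in\mathcal P(A,B,C)}P\,\Phi_{j+1}(\mathbf c_P).\tag6$$

It is *complete* if its image contains $V_j(\alpha_j+th_j)$.

The map $\Phi_J$ is complete because $\alpha_J\le\kappa$. Apply Theorem 1.2 with $h=h_j$, and note that $10th_j=th_{j+1}$. It shows that $\Phi_j$ is complete whenever $\Phi_{j+1}$ is complete and $\Delta(A,B,C)\ne0$.

The two subroutines are as follows. They are proved in Sections 6 and 7.

**Proposition 3.2.** *Let $\Phi_j$ be a product map, given by its triples and by $\alpha_{j+1},\dots,\alpha_J$.*

1. *One can evaluate $\Phi_j$ at a vector in $\sigma\Lambda$ operations.*
2. *For every $d\ge\alpha_j-2t\kappa-1$, the space $\Phi_j^{-1}(V_j(d))$ is the kernel of a matrix $\mathbf R_{j,d}$ with at most $n\lambda\Lambda$ rows and columns.*
3. *After a precomputation of cost $n\sigma\Lambda$, this matrix can be applied to a vector in $n\lambda\sqrt{n/w}\,\Lambda$ operations.*

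**Lemma 3.3.** *Let $\mathbf R$ have at most $N$ rows and columns, and suppose that it can be applied to a vector in $T\ge N$ operations. Let $\Omega\subseteq\mathbb K$ be finite. A randomized algorithm of cost $\tilde O(NT)$ returns the rank of $\mathbf R$ and a linear map $\pi$ with image $\ker\mathbf R$, except with probability $O(N^2/|\Omega|)$. The map $\pi$ can be evaluated in $\tilde O(NT)$ operations.*

We define $\mathrm{Sample}(j,d)$ as follows. Apply Lemma 3.3 to $\mathbf R_{j,d}$, draw a vector $\mathbf v$ with independent uniform entries in $\Omega$, and return $\Phi_j(\pi(\mathbf v))$. The cost of one call is

$$(n\lambda)^2\sqrt{n/w}\,\Lambda+n\sigma\Lambda\ \le\ n\sqrt{n/w}\;\sigma\Lambda.\tag7$$

Suppose that $\Phi_j$ is complete, that Lemma 3.3 succeeds, and that

$$\alpha_j-2t\kappa-1\le d\le\alpha_j+th_j.\tag8$$

Then $\Phi_j\circ\pi$ is a linear surjection onto $V_j(d)$, and it is chosen independently of $\mathbf v$.

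### 3.2. The algorithm and its analysis

> **Algorithm 1 (MinimalInterpolant).**
>
> *Input and output:* as in Problem 1.
>
> **1.** For $j$ from $J$ down to $0$:
>
> **a.** If $j=J$, build $\Phi_J$ and let $I=[0,\kappa]$.
>
> **b.** If $j<J$, obtain $A,B,C$ from three calls to $\mathrm{Sample}(j+1,\alpha_{j+1}+2h_j)$. Build $\Phi_j$ and let $I=[t\alpha_{j+1},\,t\alpha_{j+1}+2t\kappa]$.
>
> **c.** Find $\alpha_j$ by binary search in $I$, declaring $V_j(d)$ nonzero when $\mathrm{Sample}(j,d)\ne0$.
>
> **2.** Let $Q=\mathrm{Sample}(0,\alpha_0)$. Report failure unless $Q\neq0$ and $Q\in V_0(\alpha_0)$.
>
> **3.** Return $\alpha_0$, $Q$, and $\operatorname{rank}\mathbf R_{0,\alpha_0-1}-\operatorname{rank}\mathbf R_{0,\alpha_0}$.

*Proof of Theorem 1.1.* First assume that $\mathbb K$ contains a set $\Omega$ of size $\sigma^c$, for a large enough constant $c$. We show by descending induction that, with high probability, $\Phi_j$ is complete and $\alpha_j$ is computed correctly.

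The calls in Step 1.b satisfy (8) at level $j+1$. Hence $\Delta(A,B,C)$ is a nonzero polynomial of degree $\sigma^{O(1)}$ in the entries of the three vectors $\mathbf v$. By the Schwartz–Zippel lemma, it vanishes with probability at most $\sigma^{O(1)}/|\Omega|$. Otherwise $\Phi_j$ is complete.

The interval $I$ contains $\alpha_j$, by (5) if $j=J$ and by (3) if $j<J$. Its length is at most $2t\kappa\le th_j$, so every $d\in I$ satisfies (8). For such $d$, the sample is zero if $V_j(d)=0$. If $V_j(d)\ne0$, the sample is nonzero with probability at least $1-1/|\Omega|$. So the binary search finds $\alpha_j$, and Step 2 finds a solution.

The map $\Phi_0$ sends $\ker\mathbf R_{0,\alpha_0}$ onto $V_0(\alpha_0)$. Since $V_0(\alpha_0-1)=0$, its kernel is $\ker\mathbf R_{0,\alpha_0-1}$. This justifies Step 3.

There are $O((J+1)\log(t\kappa))\le\Lambda$ calls to Sample and to Lemma 3.3. A union bound gives failure probability at most $1/4$ for large $c$, and (7) gives the cost. The check in Step 2 takes $n$ Taylor shifts, hence $n\sigma\Lambda$ operations. A run in which an error has occurred is stopped if it exceeds the cost bound.

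If $\mathbb K$ is too small, work in an extension of degree $O(\log\sigma)$. This does not change the dimensions of the spaces $V(d,\mathbf b)$. Expand the resulting $Q$ in a $\mathbb K$-basis of the extension. Any nonzero component is a solution over $\mathbb K$. ∎

## 4. Approximate roots of interpolants

A product of interpolants is an interpolant for the sum of the multiplicities. This section proves a converse, up to a small loss. For a space $U$ of polynomials, $U^t$ denotes the span of the products of $t$ elements of $U$.

The lemma below is a version, with explicit degree bounds, of subadditivity for multiplier ideals [DEL00] and test ideals [HY03]. Its proof uses the Frobenius roots of [BMS08]. Inclusions between spaces of polynomials can be checked after extending scalars. So in this section and the next we take $\mathbb K$ algebraically closed.

**Lemma 4.1.** *Let $d\ge0$ and $U=V(\lfloor d/t\rfloor,\mathbf b')$. Then*

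$$V(d,\mathbf b)\subseteq\sum_{0\le a,c<t}X^aY^c\,U^t .$$

*Proof.* Let $Q\in V(d,\mathbf b)$.

*Positive characteristic $p$.* Let $q$ be a large power of $p$. Write $q=q_1+\dots+q_t$, with each $q_k$ equal to $\lfloor q/t\rfloor$ or $\lceil q/t\rceil$. Since the field is perfect, there is a unique expansion

$$Q^{q_k}=\sum_{0\le a,c<q}X^aY^c\,A_{k,a,c}^{\,q}.$$

We claim that all $A_{k,a,c}$ lie in $U$ when $q$ is large enough.

Distinct summands have no monomial in common. Hence $\operatorname{wdeg}A_{k,a,c}\le dq_k/q$, which is less than $\lfloor d/t\rfloor+1$ for large $q$.

For the multiplicity at the $i$th point, use the analogous expansion

$$Q^{q_k}=\sum_{0\le a,c<q}(X-x_i)^a(Y-y_i)^c\,\tilde A_{a,c}^{\,q}.$$

In the local coordinates, distinct summands again have no common monomial. Thus $q\operatorname{mult}_i\tilde A_{a,c}+a+c\ge q_kb_i$, and so

$$\operatorname{mult}_i\tilde A_{a,c}>b_iq_k/q-2.$$

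For large $q$ the right-hand side exceeds $\lceil b_i/t\rceil-3$. Therefore $\operatorname{mult}_i\tilde A_{a,c}\ge b_i'$. Expanding $(X-x_i)^a(Y-y_i)^c$ and taking $q$th roots of constants shows that each $A_{k,a,c}$ is a $\mathbb K$-linear combination of the polynomials $\tilde A$. This proves the claim.

Now multiply the $t$ expansions. This writes $Q^q$ as a sum of terms $X^aY^c(A_1\cdots A_t)^q$, with $A_k\in U$ and $a,c<tq$. All monomials of $Q^q$ have both exponents divisible by $q$. We may therefore keep only the terms with $q\mid a$ and $q\mid c$. Taking $q$th roots gives the result. Note that this argument did not require the points to be distinct.

*Characteristic zero.* Suppose that $Q$ is not in the stated sum. Fix a basis of $U$, and consider three matrices:

- the matrix of the equations that define $U$;
- the matrix of the chosen basis;
- the matrix whose rows are $Q$ and all products of $t$ basis elements with a monomial $X^aY^c$, for $a,c<t$.

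For each of them, choose a nonzero minor of maximal size. Let $\mathcal A$ be the ring generated over $\mathbb Z$ by the coordinates of the points, the coefficients of $Q$ and of the basis, and the inverses of these minors. The quotient of $\mathcal A$ by a maximal ideal is a finite field.

The three matrices keep their ranks over that field. So the basis reduces to a basis of the corresponding space $U$. The rank of the products alone cannot increase, so the reduction of $Q$ remains outside their span. This contradicts the first case. ∎

**Corollary 4.2.** *Inequalities (3) hold. Moreover, for $h\ge3\kappa$,*

$$V(\alpha+th,\mathbf b)\subseteq V(\alpha'+2h,\mathbf b')^t.$$

*Proof.* Lemma 4.1 with $d=\alpha$ forces $U\ne0$, so $\alpha'\le\alpha/t$. Conversely, let $A_0$ be a nonzero element of $V(\alpha',\mathbf b')$. By (2), $A_0^tG^{2t}$ has multiplicities at least $\mathbf b$. Hence $\alpha\le t\alpha'+2t\kappa$.

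Next take $d=\alpha+th$ in the lemma. Distribute $X^aY^c$ among the $t$ factors, giving each at most one $X$ and one $Y$. Each factor then has degree at most

$$(\alpha'+2\kappa+h)+(w+1)\le\alpha'+2h.\qquad∎$$

## 5. Generating interpolants with few products

We complete the proof of Theorem 1.2. The method is to restrict to the curve defined by one general interpolant, and to apply Castelnuovo's base-point-free pencil trick on that curve. This works because the genus of the curve is $O(h)$ times its degree over the $X$-line. We use standard facts on surfaces from [Har77, Chapter V], which hold in every characteristic.

### 5.1. A dimension bound

**Lemma 5.1.** *Let $k\ge0$, and let $U$ be a subspace of $V(\alpha'+k,\mathbf b')$ whose $\mathbb K(X)$-span has dimension at most $\rho$. Then $\dim_{\mathbb K}U\le\rho(k+1)$.*

*Proof.* Consider the polynomials in that span that have multiplicities at least $\mathbf b'$. They form a free $\mathbb K[X]$-module of rank at most $\rho$. Choose a basis of it that is reduced for the shift $(0,w,2w,\dots)$. Each basis element has degree at least $\alpha'$. By the predictable-degree property [Kai80, Theorem 6.3-13], the coordinates of an element of $U$ have degree at most $k$. ∎

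### 5.2. The surface and the curve

Put $V'=V(\alpha'+2h,\mathbf b')$. This space contains $A_0$, $XA_0$ and $YA_0$, where $A_0\neq0$ has degree $\alpha'$.

Start from the ruled surface obtained by gluing two copies of $\mathbb A^1\times\mathbb P^1$, with coordinates $(X,Y)$ and $(u,v)=(1/X,\,Y/X^w)$. Blow up the $n$ points. Then blow up further until the rational map defined by $V'$ becomes a morphism. Call the resulting smooth rational surface $\mathcal S$. It carries:

- a prime divisor $E_i$ over each point, along which the order of a polynomial is $\operatorname{mult}_i$;
- a prime divisor $E_\infty$, the strict transform of $u=0$, along which the order of a polynomial is $-\operatorname{wdeg}$.

Let $F$ be the divisor of poles of $X$. It is a fibre of the morphism $X:\mathcal S\to\mathbb P^1$. Let $H$ be the divisor whose coefficient along each prime divisor $E$ is $-\min_{A\in V'}\operatorname{ord}_E A$. For a divisor $D$, write $\mathcal L(D)$ for the space of rational functions $f$ with $\operatorname{div}f+D\ge0$. Then $V'\subseteq\mathcal L(H)$, and $V'$ has no base point as a space of sections of $\mathcal O(H)$.

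Considering orders along the curves of the affine plane, along the $E_i$ and along $E_\infty$ gives

$$\mathcal L(H+kF)\subseteq V(\alpha'+2h+k,\mathbf b')\qquad(k\ge0).\tag9$$

Since $\mathcal S$ is a blow-up of a $\mathbb P^1$-bundle over $\mathbb P^1$, we also have

$$H^1(\mathcal S,\mathcal O(kF))=H^1(\mathbb P^1,\mathcal O(k))=0\qquad(k\ge0).\tag{10}$$

Both $X$ and $Y$ are ratios of elements of $V'$. So the morphism defined by $V'$ is birational onto its image. By Bertini's theorem [Jou83, Théorème 6.3], the divisor $\Gamma=\operatorname{div}A+H$ is irreducible and generically reduced for general $A\in V'$. Being a divisor on a smooth surface, it is then an integral curve.

Fix such an $A$. Let $g$ be the arithmetic genus of $\Gamma$, and set $\rho=H\cdot F$. We have $\rho\ge1$, because $Y$ is not constant on a general fibre.

**Lemma 5.2.** *We have $g\le3\rho h$ and $H^2\le9\rho h$.*

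*Proof.* Let $K_{\mathcal S}=\operatorname{div}(dX\wedge dY)$. As $\mathcal S$ is rational, $H^0$ and $H^1$ of $\mathcal O(K_{\mathcal S})$ vanish. Adjunction then gives $g=\dim\mathcal L(K_{\mathcal S}+H)$.

The form $dX\wedge dY$ has order $0$ along the curves of the affine plane, order $1$ along each $E_i$, and order $-w-2$ along $E_\infty$. So an element of $\mathcal L(K_{\mathcal S}+H)$ is a polynomial of degree at most $\alpha'+2h$, with multiplicities at least $b_i'-1$. It follows that

$$G\cdot\mathcal L(K_{\mathcal S}+H)\subseteq V(\alpha'+2h+\kappa,\mathbf b').$$

The generic fibre of $X$ is a projective line over $\mathbb K(X)$, on which $K_{\mathcal S}+H$ has degree $\rho-2$. Hence the $\mathbb K(X)$-span of the left-hand side has dimension less than $\rho$. Lemma 5.1 gives

$$g\le\rho(2h+\kappa+1)\le3\rho h.$$

Likewise, the $\mathbb K(X)$-span of $\mathcal L(H)$ has dimension at most $\rho+1$. By (9) and Lemma 5.1,

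$$\dim\mathcal L(H)\le(\rho+1)(2h+1)\le6\rho h.$$

Finally, (10) with $k=0$ and the Riemann–Roch theorem on $\Gamma$ give

$$\dim\mathcal L(H)-1=h^0(\Gamma,\mathcal O_\Gamma(H))\ge H^2+1-g.$$

Therefore $H^2\le9\rho h$. ∎

### 5.3. Proof of Theorem 1.2

Inequalities (3) were proved in Corollary 4.2. Set $k=9th$ and $W=\mathcal L(H+kF)$. Since $V'$ has no base point, we can choose $B,C\in V'$ that have no common zero on $\Gamma$, as sections of $\mathcal O(H)$.

For $1\le i\le t-1$, the pair $(B^i,C^i)$ yields an exact sequence

$$0\to\mathcal O_\Gamma\big(kF-(i-1)H\big)\to\mathcal O_\Gamma(H+kF)^2\to\mathcal O_\Gamma\big((i+1)H+kF\big)\to0 .$$

By Lemma 5.2, the line bundle on the left has degree

$$k\rho-(i-1)H^2\ \ge\ 9t\rho h-9(t-2)\rho h\ =\ 18\rho h\ >\ 2g-2 .$$

Since $\Gamma$ is integral, its $H^1$ vanishes. The map on the right is therefore surjective on global sections. Moreover, by (10), every section of $\mathcal O_\Gamma(H+kF)$ lifts to $W$.

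Thus, for each $f\in\mathcal L((i+1)H+kF)$, there are $f_1,f_2\in W$ such that the section $f-B^if_1-C^if_2$ vanishes on $\Gamma$. Its quotient by $A$ lies in $\mathcal L(iH+kF)$. We have shown that

$$\mathcal L((i+1)H+kF)=A\cdot\mathcal L(iH+kF)+B^iW+C^iW.$$

Applying this for $i=t-1,\dots,1$ gives

$$\mathcal L(tH+kF)=\sum_{P\in\mathcal P(A,B,C)}P\cdot W.\tag{11}$$

The spaces $W$ and $\mathcal L(tH+kF)$ do not depend on $A,B,C$. For every triple in $V'$, the right-hand side of (11) is the image of a linear map $W^{\oplus(2t-1)}\to\mathcal L(tH+kF)$. In fixed bases, the entries of this map have degree $t-1$ in the triple.

We have just found a triple for which the map is surjective. Let $\Delta$ be a maximal minor that does not vanish at that triple. The target consists of polynomials of degree at most $t(\alpha'+11h)$, so it has dimension at most $t^2(\alpha'+12h)^2$. This gives the bound on $\deg\Delta$.

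Whenever $\Delta(A,B,C)\ne0$, equality (11) holds. Since $F$ is effective, Corollary 4.2 gives

$$V(\alpha+th,\mathbf b)\subseteq(V')^t\subseteq\mathcal L(tH+kF).$$

By (9) and $t\ge2$, we have $W\subseteq V(\alpha'+10th,\mathbf b')$. This proves (4). ∎

## 6. Computing residuals

We now prove Proposition 3.2. Polynomial multiplication, Taylor shifts and simultaneous modular reduction take quasi-linear time over any field [GG13, Chapters 8–10]. For bivariate products we use Kronecker substitution.

### 6.1. The remaining conditions

For $j<J$, define

$$e_j=(t-1)(\alpha_{j+1}+2h_j)+e_{j+1},\qquad\boldsymbol\mu^{(j)}=(t-1)\mathbf b^{(j+1)}+\boldsymbol\mu^{(j+1)},$$

starting from $e_J=\kappa+th_J$ and $\boldsymbol\mu^{(J)}=0$. By (6), the image of $\Phi_j$ lies in $V(e_j,\boldsymbol\mu^{(j)})$. Set

$$p_i=b_i^{(J)}+2tJ\quad(1\le i\le n),\qquad p_\infty=3th_J .$$

**Lemma 6.1.** *For all $i$ and $j$, we have $0\le b_i^{(j)}-\mu_i^{(j)}\le p_i$. For $d\ge\alpha_j-2t\kappa-1$, we have $e_j-d\le p_\infty$.*

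*Proof.* For $j<J$,

$$b_i^{(j)}-\mu_i^{(j)}=\big(b_i^{(j)}-tb_i^{(j+1)}\big)+\big(b_i^{(j+1)}-\mu_i^{(j+1)}\big).$$

By (2), the first term lies in $[0,2t]$. The first claim follows by induction.

By (3), we have $e_j-\alpha_j\le2th_j+(e_{j+1}-\alpha_{j+1})$. Since $\sum_{j<J}h_j\le h_J/9$, this gives $e_j-\alpha_j\le\kappa+\frac{11}9th_J$. The second claim follows from $\kappa+2t\kappa+1\le3t\kappa\le th_J$. ∎

For $R\in V(e,\boldsymbol\mu)$, define the *residual* of $R$ relative to $(e,\boldsymbol\mu)$ as the following tuple of $n+1$ polynomials in $u,v$:

$$u^{-\mu_i}R(x_i+u,\ y_i+uv)\bmod u^{p_i}\quad(1\le i\le n),\qquad u^{e}R(u^{-1},\ vu^{-w})\bmod u^{p_\infty}.$$

Their degrees in $v$ are less than $\mu_i+p_i$ and at most $e/w$, respectively. The $i$th one lists the homogeneous Taylor components of $R$ of degrees $\mu_i,\dots,\mu_i+p_i-1$. The last one lists the weighted homogeneous components of degrees $e,\dots,e-p_\infty+1$.

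Residuals are multiplicative. The residual of $RR'$ relative to $(e+e',\boldsymbol\mu+\boldsymbol\mu')$ is the componentwise truncated product of the residuals of $R$ and $R'$.

By Lemma 6.1, $\Phi_j(\mathbf c)$ lies in $V_j(d)$ if and only if certain coefficients of its residual relative to $(e_j,\boldsymbol\mu^{(j)})$ vanish. They are the coefficients of $u$-degree less than $b_i^{(j)}-\mu_i^{(j)}$ in the $i$th component, and less than $e_j-d$ in the last one. We let $\mathbf R_{j,d}$ be the matrix that sends $\mathbf c$ to these coefficients.

### 6.2. Proof of Proposition 3.2

*Sizes.* Recall that $\kappa^2/w\le8n$, that $\kappa\ge w$, and that $\lambda/t^j\ge1/t$. By (5) and Lemma 6.1,

$$\sum_{i=1}^n p_i^2\le n\Lambda,\qquad p_\infty\le\kappa\Lambda,\qquad e_j\le\kappa\Lambda\,\lambda/t^j.$$

Since $\mu_i^{(j)}\le b_i^{(j)}$, the Cauchy–Schwarz inequality shows that a residual at level $j$ has at most

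$$Z_j=\sum_{i=1}^n p_i\big(\mu_i^{(j)}+p_i\big)+p_\infty(e_j/w+1)\ \le\ n\Lambda\,\lambda/t^j$$

coefficients. This bounds the number of rows of $\mathbf R_{j,d}$.

A polynomial of degree at most $e_j$ has at most $(e_j+1)(e_j/w+1)\le n\Lambda\lambda^2/t^{2j}$ coefficients. In particular $N_J\le n\Lambda$. So the number of columns is $N_j\le(2t)^JN_J\le n\lambda\Lambda$. This proves the second item.

*Evaluation of $\Phi_j$.* Unfolding (6) gives a tree with at most $(2t)^l$ nodes at level $l$. Each inner node at level $l$ performs $2t-1$ products of polynomials with at most $n\Lambda\lambda^2/t^{2l}$ coefficients. The total cost is at most $n\lambda^2\Lambda\le\sigma\Lambda$. Expanding the products $P$ from the triples fits in the same bound. This proves the first item.

*Precomputation.* For each level $l<J$ of the tree and each product $P$ used there, we compute the residual of $P$ relative to

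$$\big((t-1)(\alpha_{l+1}+2h_l),\ (t-1)\mathbf b^{(l+1)}\big).$$

This takes one bivariate Taylor shift per point and per product, hence $n\sigma\Lambda$ operations in all.

*Inner nodes.* To apply $\mathbf R_{j,d}$, we evaluate the same tree on residuals. An inner node at level $l$ costs $\tilde O(tZ_l)$. All inner nodes together cost at most

$$\sum_{l<J}(2t)^l\,n\Lambda\,\lambda/t^l\ \le\ n\lambda\Lambda .$$

*Leaves.* A leaf holds a polynomial $R=\sum_c r_c(X)Y^c$ of degree at most $e_J$. Its $Y$-degree is at most $e_J/w\le\sqrt{n/w}\,\Lambda$. The last component of its residual is read directly from its coefficients. For the other components, we proceed in two steps.

1. Reduce each $r_c$ modulo all the $(X-x_i)^{p_i}$ with a remainder tree, and shift the remainders by $x_i$. The moduli need not be coprime. This costs $\tilde O(e_J+\sum_ip_i)\le n\Lambda$ for each $c$.
2. For each $i$, shift by $y_i$ the $p_i$ resulting polynomials in $Y$, and keep the terms of total degree less than $p_i$. This costs $\tilde O(p_i(e_J/w+p_i))$.

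One leaf thus costs $n\sqrt{n/w}\,\Lambda$. There are at most $(2t)^J\le\lambda\Lambda$ leaves, which proves the third item. ∎

## 7. Kernels via black-box linear algebra

Lemma 3.3 is the standard use of Wiedemann's method on singular matrices. We give the short derivation, since Section 3 needs the sampling map to be linear.

*Proof of Lemma 3.3.* Pad $\mathbf R$ with zero rows and columns to make it square and singular. The kernel of the padded matrix projects onto the original kernel. Let $N$ now denote its size and $r$ its rank.

Choose at random, with entries in $\Omega$, a unit upper triangular Toeplitz matrix $\mathbf U$, a unit lower triangular Toeplitz matrix $\mathbf L$, and a diagonal matrix $\mathbf D$. Put $\tilde{\mathbf R}=\mathbf{URLD}$. Kaltofen and Saunders [KS91] prove that the following both hold, except with probability $O(N^2/|\Omega|)$:

- the leading principal minors of $\mathbf{URL}$ of orders $1,\dots,r$ are nonzero;
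- the minimal polynomial of $\tilde{\mathbf R}$ has degree $r+1$.

Given the first property, the coefficient of $z^{N-r}$ in the characteristic polynomial of $\tilde{\mathbf R}$ is a nonzero polynomial of degree $r$ in the entries of $\mathbf D$. Except with probability $2N/|\Omega|$, this coefficient is nonzero and $\mathbf D$ is invertible. The algebraic and geometric multiplicities of the eigenvalue $0$ then agree. So the minimal polynomial is $z\varphi(z)$ with $\varphi(0)\ne0$, and $\varphi(\tilde{\mathbf R})$ has image $\ker\tilde{\mathbf R}$.

Wiedemann's algorithm [Wie86; GG13, Chapter 12] finds the minimal polynomial from $O(N)$ matrix–vector products and $O(N^2)$ further operations. It fails with probability $O(N/|\Omega|)$. We return $r=\deg\varphi$ and $\pi=\mathbf{LD}\,\varphi(\tilde{\mathbf R})$. The map $\pi$ is evaluated by Horner's rule in $\tilde O(NT)$ operations. ∎
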